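\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.05in]{geometry}
\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Kantorovich theorem for the whole solution set of a cone inclusion in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kantorovich's theorem gives convergence of Newton's method and uniqueness of the solution. Its extensions to cone inclusions give only convergence. We prove the statement that replaces uniqueness: under Robinson's condition and an affine invariant majorant condition, the solution set in an explicit ball is homeomorphic to the solution set of the linearized inclusion. It is therefore a finite-dimensional cube, the Hilbert cube or a Hilbert space. The closed convex cone is arbitrary, and the space of unknowns may be any reflexive or separable Banach space. The condition on the radius is sharp for every majorant function. In the Lipschitz case the threshold is $1/6$, against Kantorovich's $1/2$. We also prove that Robinson's constraint qualification alone makes a solution set locally homeomorphic to its linearization. Both results follow from a global theorem on the topological robustness of regular cone inclusions.
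\end{abstract}

\section{Introduction}\label{sec:int}
Systems of equations and inequalities, in finitely or infinitely many unknowns, can be written as
\begin{equation}\label{eq:inc}
F(x)\in C,
\end{equation}
where $\X$ and $\Y$ are real Banach spaces, $\Omega\subseteq\X$ is open, $F:\Omega\to\Y$ is continuously differentiable and $C\subseteq\Y$ is a nonempty closed convex cone. The solution set and its linearization at $x$ are
\[
S:=\{u\in\Omega: F(u)\in C\},\qquad \cL_x:=\{u\in\X: F(x)+F'(x)(u-x)\in C\}.
\]
Robinson's extension of Newton's method \cite{R72} moves from $x$ to a nearest point of $\cL_x$. Semi-local convergence theorems for it are proved in \cite{R72,LN,F,FSi}. In particular, Ferreira \cite{F} showed that, under an affine invariant majorant condition at $\tilde x$, it converges from every point near $\tilde x$.

For an equation with invertible derivative, Kantorovich's theorem also says that the solution is unique in a ball (see \cite{FS}), so it describes the whole solution set there. The theorems for \eqref{eq:inc} have no such clause, since solutions are rarely isolated. However, uniqueness can be rephrased so that it makes sense for every cone: \emph{the problem and its linearization have homeomorphic solution sets}. We prove this in the setting of \cite{F}, for each ball about $\tilde x$ whose radius $t$ satisfies $2f(0)-f(t)+2tf'(t)<0$, where $f$ is the majorant function. We show that this inequality is sharp. We also prove a local version, which needs only Robinson's constraint qualification, and a global version for solution sets that need not be contractible.

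Results of this kind are known when coordinates or flows are available. For finitely many constraints in $\R^n$, Guddat, Jongen and R\"uckmann \cite{GJR} proved that the Mangasarian--Fromovitz condition makes a compact feasible set a topologically stable manifold. This was extended to semi-infinite systems in $\R^n$ in \cite{JTW}. For equations in Banach spaces there are the implicit function theorem and the fibration theorems of \cite{Ra,GJ}, which require complemented kernels. An and Neeb \cite{AN} remove that requirement, but assume that a smooth parametrizing map is given. For affine $F$ the set $S$ is convex, and closed convex sets were classified in \cite{Ke,Kl,DT,BC}.

For a nonlinear $F$ and a general cone in infinite dimensions, the results known to us are weaker. They give error bounds \cite{R76} and continuous selections of solutions \cite{DR}. Ricceri's theorem on multivalued contractions \cite{Ri} also implies that $S$ is locally an absolute retract, but this does not even make $S$ a manifold. The difficulty is that $C$ may have empty interior and no facial structure to work with, while $F'(x)$ need not be surjective. In fact the homeomorphism cannot in general be smooth or bi-Lipschitz.

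Our proof uses Newton's method in place of coordinates. A damped Newton iteration retracts the approximate solutions onto $S$. With this retraction we can move a solution $x$ a short way towards any point of $\cL_x$ and return to $S$ with arbitrarily small relative error. We show that these motions are enough to verify Toru\'nczyk's characterizations of infinite-dimensional manifolds \cite{T80,T81}.

Section~\ref{sec:not} collects the results that we quote. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:spec} treats the Lipschitz and Smale conditions, and Section~\ref{sec:fin} discusses the limits of the results.

\subsection{Notation and auxiliary results}\label{sec:not}
Open and closed balls are written $B(x,r)$ and $B[x,r]$, and $d_H$ is the Hausdorff distance. A \emph{map} is always continuous. The \emph{density} of a space is the least cardinality of a dense subset. We write $I=[0,1]$, $Q=I^{\mathbb N}$ for the Hilbert cube, and $\ell_2(\tau)$ for the Hilbert space of infinite dimension $\tau$. A $Q$-manifold, or an $\ell_2(\tau)$-manifold, is a metric space locally homeomorphic to open subsets of that model. Finite-dimensional manifolds may have boundary. Recall that a retract of a relatively open subset of a convex set in $\X$ is an absolute neighborhood retract (ANR).

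We use Michael's selection theorem in the following form.
\begin{proposition}[\cite{Mi}]\label{pr:mich}
Let $Z$ be a metric space and let $\Phi:Z\rightrightarrows\X$ be $d_H$-continuous with nonempty closed convex values. Let $u:Z\to\X$ and $r:Z\to(0,\infty)$ be maps with $\dist(u(z),\Phi(z))<r(z)$. Then there is a map $w$ with $w(z)\in\Phi(z)$ and $\|w(z)-u(z)\|\le r(z)$.
\end{proposition}

\begin{theorem}[Toru\'nczyk]\label{th:tor}
Let $Z$ be a connected complete metric ANR.
\begin{itemize}
\item[(a)] Suppose that $Z$ is compact and that, for each $n$, any two maps $I^n\to Z$ can be uniformly approximated by maps with disjoint images. Then $Z$ is a $Q$-manifold.
\item[(b)] Suppose that $Z$ has infinite density $\tau$ and that the following hold for every open cover $\mathcal U$. There is a sequence of maps $Z\to Z$, each $\mathcal U$-close to the identity, whose images form a locally finite family. For each $n$, every family of $\tau$ maps $I^n\to Z$ is $\mathcal U$-close to a family whose images form a discrete family. Then $Z$ is an $\ell_2(\tau)$-manifold.
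\end{itemize}
\end{theorem}
Part (a) is in \cite{T80}. Part (b) is in \cite{T81}, and we use the formulation of \cite{BZ}.

A map $u:Z'\to Z$ is an \emph{$\varepsilon$-equivalence} if there are a map $v:Z\to Z'$ and homotopies $uv\simeq\mathrm{id}$ and $vu\simeq\mathrm{id}$ such that the tracks of the first, and the $u$-images of the tracks of the second, have diameter at most $\varepsilon$.
\begin{theorem}\label{th:class}
\leavevmode
\begin{itemize}
\item[(a)] \textup{(Siebenmann \cite[\S6]{Si})} Let $\Sigma$ be a compact metric space and $\pi:\Sigma\to I$ a map. Suppose that near each point, $\pi$ is equivalent, by a homeomorphism over $I$, to a projection $W\times J\to J$. Here $J$ is open in $I$, and $W$ is open in $\R^d$ or in a closed half-space of $\R^d$. Then $\pi$ is a locally trivial bundle.
\item[(b)] \textup{(Ferry \cite{Fe})} For each compact metric $Q$-manifold $Z$ there is $\varepsilon>0$ such that every compact $Q$-manifold admitting an $\varepsilon$-equivalence to $Z$ is homeomorphic to $Z$.
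\item[(c)] \textup{(Henderson and Schori \cite{HS})} Homotopy equivalent connected $\ell_2(\tau)$-manifolds are homeomorphic.
\end{itemize}
\end{theorem}

\section{Semi-local analysis of the solution set}\label{sec:main}
We first recall the hypotheses of \cite{F}. For $\tilde x\in\Omega$ put $T_{\tilde x}^{-1}y:=\{u\in\X:F'(\tilde x)u-y\in C\}$, and let $\|T_{\tilde x}^{-1}y\|$ be the infimum of the norm on this set. For a linear operator $G$ into $\Y$ put $\|T_{\tilde x}^{-1}G\|:=\sup_{\|u\|\le1}\|T_{\tilde x}^{-1}Gu\|$. \emph{Robinson's condition} at $\tilde x$ is $F'(\tilde x)\X-C=\Y$. It implies $\|T_{\tilde x}^{-1}\|<\infty$, by the Robinson--Ursescu theorem (see \cite{DR}).

A continuously differentiable $f:[0,R)\to\R$ is a \emph{majorant function} for $F$ at $\tilde x$ if $B(\tilde x,R)\subseteq\Omega$,
\begin{equation}\label{eq:maj}
\|T_{\tilde x}^{-1}[F'(y)-F'(x)]\|\le f'(\|y-x\|+\|x-\tilde x\|)-f'(\|x-\tilde x\|)
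\end{equation}
whenever $\|y-x\|+\|x-\tilde x\|<R$, and
\begin{itemize}
\item[\bf h1)] $f(0)>0$ and $f'(0)=-1$;
\item[\bf h2)] $f'$ is convex and strictly increasing;
\item[\bf h3)] $f$ has a zero in $(0,R)$.
\end{itemize}
Let $t_*$ be the smallest zero of $f$ and $\bar t:=\sup\{t:f'(t)<0\}$. Define
\[
\Theta(t):=2f(0)-f(t)+2tf'(t).
\]

\begin{theorem}\label{th:semi}
Suppose that $F$ satisfies Robinson's condition at $\tilde x$, that $f$ is a majorant function for $F$ at $\tilde x$, and that $\|T_{\tilde x}^{-1}(-F(\tilde x))\|\le f(0)$. Suppose also that $\X$ is reflexive or $\cL_{\tilde x}$ is separable. If $0<t<R$ and $\Theta(t)<0$, then
\[
S\cap B[\tilde x,t]\quad\text{is homeomorphic to}\quad \cL_{\tilde x}\cap B[\tilde x,t].
\]
Both sets are homeomorphic to $I^d$ if the second has finite dimension $d$, to $Q$ if it is compact and infinite-dimensional, and to $\ell_2(\tau)$ if it is noncompact of density $\tau$.

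Conversely, let $f$ satisfy {\bf h1}--{\bf h3}, and let $t\in[t_*,\bar t)$ satisfy $\Theta(t)>0$. Then there is a scalar inequality on a normed plane that satisfies the hypotheses of the first sentence and for which $S\cap B[\tilde x,t]$ is disconnected.
\end{theorem}

Near a solution no majorant function is needed.
\begin{theorem}\label{th:loc}
Let $\bar x\in S$ satisfy Robinson's constraint qualification
\begin{equation}\label{eq:rcq}
0\in\operatorname{int}\big(F(\bar x)+F'(\bar x)\X-C\big),
\end{equation}
and suppose that $\X$ is reflexive or $\cL_{\bar x}$ is separable. Then, for every sufficiently small $r>0$, there is a homeomorphism of $\cL_{\bar x}\cap B[\bar x,r]$ onto $S\cap B[\bar x,r]$ that fixes $\bar x$.
\end{theorem}

We deduce both results from the following robustness theorem.
\begin{theorem}\label{th:rob}
Let $K\subset\Omega$ be closed, bounded and convex, and let $F_0,F_1:\Omega\to\Y$ be continuously differentiable. For $\lambda\in I$ put
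\[
F_\lambda:=(1-\lambda)F_0+\lambda F_1,\qquad S_\lambda:=\{x\in K:F_\lambda(x)\in C\}.
\]
Assume that there are $\delta,M>0$ such that, for all $x\in K$ and $\lambda\in I$,
\begin{gather}
\dist(F_\lambda(x),C)<\delta\ \Longrightarrow\ B[0,\delta]\subseteq F_\lambda(x)+F_\lambda'(x)(K-x)-C,\label{eq:reg}\\
\dist\big(\pm(F_1(x)-F_0(x)),C\big)\le M.\label{eq:bdd}
\end{gather}
Assume also that $\X$ is reflexive or $S_0$ is separable, and that every locally compact component of $S_0$ is compact. Then all the sets $S_\lambda$ are homeomorphic. Each component is a compact finite-dimensional manifold, a compact $Q$-manifold or an $\ell_2(\tau)$-manifold.
\end{theorem}

\begin{remark}\label{re:cvx}
The assumption on components holds if $S_0$ is compact. It also holds if $F_0$ is affine, because then $S_0$ is bounded and convex, so every nonempty open subset of $S_0$ contains a homothetic copy of $S_0$.
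\end{remark}
\begin{remark}
Under the hypotheses of \cite{F}, Robinson's condition holds throughout $B(\tilde x,\bar t)$, as shown there, and it implies \eqref{eq:rcq}. So Theorem~\ref{th:loc} applies at every solution in this ball, whatever the sign of $\Theta$.
\end{remark}

\subsection{Preliminary results}\label{sec:pre}
In Sections \ref{sec:pre}--\ref{sec:man} we assume the hypotheses of Theorem~\ref{th:rob}. We rescale the norm of $\X$ so that $\operatorname{diam}K\le1$. For $p=(x,\lambda)\in K\times I$ put
\[
\rho(p):=\dist(F_\lambda(x),C),\quad A_p(u):=F_\lambda(x)+F_\lambda'(x)(u-x),\quad \cL(p):=\{u\in K:A_p(u)\in C\}.
\]
Let $U:=\{\rho<\delta\}$ and $\Sigma:=\{\rho=0\}$. We identify the fibre of $\Sigma$ over $\lambda$ with $S_\lambda$. The first lemma is Robinson's error bound for convex systems.

\begin{lemma}\label{l:err}
For $p\in U$ and $u\in K$ we have $\dist(u,\cL(p))\le\dist(A_p(u),C)/\delta$. Moreover, $\cL$ is $d_H$-continuous on $U$ and has nonempty closed convex values.
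\end{lemma}
\begin{proof}
Suppose that $A_p(u)=c+e$ with $c\in C$ and $e\ne0$. By \eqref{eq:reg} there is $w\in K$ with $A_p(w)+\delta e/\|e\|\in C$. For $\sigma=\|e\|/(\delta+\|e\|)$ the point $(1-\sigma)u+\sigma w$ lies in $\cL(p)$, within $\|e\|/\delta$ of $u$. This proves the inequality. It follows that $d_H(\cL(p),\cL(p'))\le\sup_K\|A_p-A_{p'}\|/\delta$, which tends to $0$ as $p'\to p$.
\end{proof}

\begin{lemma}\label{l:step}
Let $Z\subseteq U$ and let $\varepsilon:Z\to(0,\infty)$ be a map. There is a map $s:Z\to(0,1]$ with $s\le\varepsilon$ such that, for $p=(x,\lambda)\in Z$, $w\in\cL(p)$ and $0\le\sigma\le s(p)$,
\[
\rho(x+\sigma(w-x),\lambda)\le(1-\sigma)\rho(p)+\varepsilon(p)\,\sigma\|w-x\|.
\]
\end{lemma}
\begin{proof}
Choose $s\le\min\{1,\varepsilon\}$ such that $\|F_\lambda'(u)-F_\lambda'(x)\|\le\varepsilon(p)$ for all $u\in K\cap B[x,s(p)]$. Locally a positive constant works, and a partition of unity gives a continuous $s$. Now use the mean value inequality, the convexity of $\dist(\cdot,C)$, and the identity $A_p(x+\sigma(w-x))=(1-\sigma)F_\lambda(x)+\sigma A_p(w)$.
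\end{proof}

We now run a damped Newton iteration from all points of $U$ at once.
\begin{proposition}\label{pr:ret}
There is a map $U\ni(x,\lambda)\mapsto\Pi_\lambda(x)\in S_\lambda$ with $\|\Pi_\lambda(x)-x\|\le4\rho(x,\lambda)/\delta$.
\end{proposition}
\begin{proof}
Lemma~\ref{l:err} and Proposition~\ref{pr:mich} give a map $N$ on $U\setminus\Sigma$ with $N(p)\in\cL(p)$ and $\|N(p)-x\|\le2\rho(p)/\delta$. Setting $N(p)=x$ on $\Sigma$ extends it continuously. Take $s$ from Lemma~\ref{l:step} with $Z=U$ and $\varepsilon=\delta/4$, and put $H(p):=(x+s(p)(N(p)-x),\lambda)$. Then
\[
\rho(H(p))\le\Big(1-\frac{s(p)}2\Big)\rho(p),\qquad \|H(p)-p\|\le\frac4\delta\big(\rho(p)-\rho(H(p))\big).
\]
So $H$ maps $U$ into $U$, and $H^k(p)$ converges to a point $H^\infty(p)\in U$ with
\begin{equation}\label{eq:tail}
\|H^\infty(p)-H^k(p)\|\le4\rho(H^k(p))/\delta,\qquad k\ge0.
\end{equation}
The limit is fixed by $H$, so it lies in $\Sigma$. Given $p$, the right side of \eqref{eq:tail} is as small as we wish on a neighborhood of $p$, for a suitable $k$. Hence $H^\infty$ is continuous. Write $H^\infty(x,\lambda)=(\Pi_\lambda(x),\lambda)$.
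\end{proof}

When $\lambda$ is fixed we write $\cL(x)$ for $\cL(x,\lambda)$. Note that $x\in\cL(x)$ if $x\in S_\lambda$.
\begin{corollary}\label{c:push}
Fix $\lambda$ and a map $\varepsilon:S_\lambda\to(0,\infty)$. There is a map $s:S_\lambda\to(0,1]$ with $s\le\varepsilon$ such that $P(x,w,\sigma):=\Pi_\lambda(x+\sigma(w-x))$ is defined for $x\in S_\lambda$, $w\in\cL(x)$ and $0\le\sigma\le s(x)$, and
\begin{equation}\label{eq:push}
\|P(x,w,\sigma)-x-\sigma(w-x)\|\le\varepsilon(x)\sigma .
\end{equation}
\end{corollary}
\begin{proof}
Apply Lemma~\ref{l:step} with $\min\{\varepsilon,\delta\varepsilon/4,\delta/2\}$, and then Proposition~\ref{pr:ret}.
\end{proof}

\begin{corollary}\label{c:eq}
Each $S_\lambda$ is a complete ANR. If $M|\lambda-\mu|<\delta$ and $\eta:=4M|\lambda-\mu|/\delta$, then $\Pi_\lambda:S_\mu\to S_\lambda$ is defined, moves points by at most $\eta$, and is a $6\eta$-equivalence. Each component of $\Sigma$ meets each fibre $S_\lambda$ in exactly one component.
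\end{corollary}
\begin{proof}
The closed set $S_\lambda$ is a retract of an open subset of $K$. Since $\dist(\cdot,C)$ is sublinear, \eqref{eq:bdd} gives $\rho(x,\lambda)\le M|\lambda-\mu|$ for $x\in S_\mu$, which bounds the displacement. As $\nu$ runs from $\lambda$ to $\mu$, the maps $\Pi_\lambda\Pi_\nu$ form a homotopy on $S_\lambda$ from the identity to $\Pi_\lambda\Pi_\mu$ that moves points by at most $2\eta$. The same holds with $\lambda$ and $\mu$ exchanged, so $\Pi_\lambda$ is a $6\eta$-equivalence.

Let $J\ni\lambda$ be an interval of length less than $\delta/M$. Consider the map $(x,\mu)\mapsto\Pi_\lambda(x)$ on the part of $\Sigma$ over $J$. Components of an ANR are open, so the preimage of a component of $S_\lambda$ is open and closed. It meets each fibre in one component, and the paths $\nu\mapsto(\Pi_\nu(x),\nu)$ show that it is connected. Covering $I$ by finitely many such intervals proves the last claim.
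\end{proof}

Each $S_\lambda$ is the topological sum of its components, so we may treat the components of $\Sigma$ one at a time. \emph{From now on $\Sigma$ denotes one component and $S_\lambda$ its fibres.} Corollaries \ref{c:push} and \ref{c:eq} remain valid, because the maps in them are joined to the identity by paths of solutions.

\subsection{Relationship between the solution set and its linearizations}
Let $\kappa$ be $\aleph_0$ or an infinite successor cardinal. Call a set \emph{$\kappa$-small} if, for every $r>0$, it is covered by fewer than $\kappa$ balls of radius $r$. Thus $\aleph_0$-small means totally bounded, and $\tau^+$-small means of density at most $\tau$. Dimensions of convex sets take values in $\{0,1,\dots,\infty\}$.

\begin{lemma}\label{l:comp}
Let $p\in U$ and $Z\subseteq K$. Let $h:Z\to B[0,\delta]$ be $(\delta/4)$-Lipschitz, with $A_p(u)+h(u)\in C$ for all $u\in Z$. If $\cL(p)$ is $\kappa$-small, so is $Z$. If $Z$ is convex, then $\dim Z\le\dim\cL(p)$.
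\end{lemma}
\begin{proof}
Let $u,u'\in Z$. By \eqref{eq:reg} there is $v\in K$ with $A_p(v)-h(u)\in C$. Then $(u+v)/2\in\cL(p)$ and
\[
A_p\Big(\frac{u'+v}2\Big)+\frac{h(u')-h(u)}2\in C.
\]
By Lemma~\ref{l:err}, $\dist((u'+v)/2,\cL(p))\le\|u'-u\|/8$. Putting $D:=2(\cL(p)-\cL(p))$, we get
\begin{equation}\label{eq:sec}
\dist(u'-u,D)\le\|u'-u\|/4.
\end{equation}
If $\cL(p)$ is $\kappa$-small, so is $u+D$. By \eqref{eq:sec}, $Z\cap B[u,r]$ is then covered by fewer than $\kappa$ balls of radius $3r/8$, and hence by fewer than $\kappa$ balls of radius $3r/4$ centered in $Z$. Iterating from $r=1$ shows that $Z$ is $\kappa$-small.

If $Z$ is convex, every vector of $\spn(Z-Z)$ is a multiple of some $u'-u$. So every unit vector of this space is within $1/4$ of $\spn D$. If $\dim Z>\dim\cL(p)$, the Krein--Krasnosel'ski\u{\i}--Milman theorem \cite[Lemma IV.2.3]{Ka} would give such a unit vector at distance $1$ from $\spn D$.
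\end{proof}

\begin{proposition}\label{pr:type}
Exactly one of the following holds.
\begin{itemize}
\item[\bf i)] $\Sigma$ is compact, and all $\cL(p)$, $p\in\Sigma$, have the same finite dimension $d$.
\item[\bf ii)] $\Sigma$ is compact, and all $\cL(p)$, $p\in\Sigma$, are compact and infinite-dimensional.
\item[\bf iii)] No $\cL(p)$, $p\in\Sigma$, is compact, and all these sets and all $S_\lambda$ have the same density $\tau$.
\end{itemize}
\end{proposition}
\begin{proof}
For nearby $p,p'\in\Sigma$, apply Lemma~\ref{l:comp} with $Z=\cL(p')$ and $h=A_{p'}-A_p$, and again with $p$ and $p'$ exchanged. This shows that the dimension and the $\kappa$-smallness of $\cL(p)$ are locally constant, hence constant on $\Sigma$.

Let $p=(x,\lambda)\in\Sigma$. For small $r>0$ and $|\mu-\lambda|<r$, the lemma applies to $Z=S_\mu\cap B(x,r)$ and $h=F_\mu-A_p$. Therefore
\begin{equation}\label{eq:small}
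\cL(p)\text{ is $\kappa$-small}\ \Longrightarrow\ S_\mu\cap B(x,r)\text{ is $\kappa$-small for }|\mu-\lambda|<r.
\end{equation}
Conversely, for each $\varepsilon>0$, Corollary~\ref{c:push} places $\cL(p)-x$ within $\varepsilon$ of a multiple of $S_\lambda-x$. So $\cL(p)$ is $\kappa$-small if $S_\lambda$ is.

Suppose that the sets $\cL(p)$ are noncompact, of density $\tau$. By \eqref{eq:small}, $S_\lambda$ has a locally finite cover by open sets of density at most $\tau$. Each of them meets at most $\tau$ others, so the connected space $S_\lambda$ has density at most $\tau$. Together with the converse above, this gives {\bf iii}.

Suppose that the sets $\cL(p)$ are compact. Then $S_0$ is locally compact by \eqref{eq:small}, and hence compact by hypothesis. By Corollary~\ref{c:eq}, $S_\lambda$ is $d_H$-continuous in $\lambda$, so the set of $\lambda$ for which $S_\lambda$ is compact is closed. It is also open. Indeed, finitely many of the balls in \eqref{eq:small} cover a compact $S_\lambda$, and they cover $S_\mu$ for $\mu$ near $\lambda$. Hence every $S_\lambda$ is compact, and $d_H$-continuity makes $\Sigma$ compact.
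\end{proof}

\subsection{The manifold structure}\label{sec:man}
We treat the three cases in turn. In the first, regularity forces $K\times C$ to have relative interior, and the implicit function theorem applies.

\begin{proposition}\label{pr:fin}
In case {\bf i}, the sets $S_\lambda$ are mutually homeomorphic $d$-manifolds. A point $x$ is an interior point of the manifold $S_\lambda$ if and only if $(x,F_\lambda(x))$ is interior to $K\times C$ in its affine hull.
\end{proposition}
\begin{proof}
Put $W:=K\times C$ and $G_\lambda(x,c):=F_\lambda(x)-c$. Through $x\mapsto(x,F_\lambda(x))$, we identify $\Sigma$ with an open subset of $\{(z,\lambda)\in W\times I:G_\lambda(z)=0\}$. Fix a point $(z_0,\lambda_0)$ of it, and translate so that $z_0=0$. Put
\[
G:=G_{\lambda_0}'(0),\qquad V:=\spn W,\qquad W_0:=W\cap\ker G,\qquad E:=\spn W_0.
\]
The set $W_0$ is an affine copy of the corresponding $\cL(p)$, so $\dim E=d$. By \eqref{eq:reg}, $G$ maps a bounded subset of $W$ onto $B[0,\delta]$. Since $0\in W$, there is a constant $a$ such that each $y\in B[0,\delta]$ equals $Gk$ for some $k\in W$ with $\|k\|\le a\|y\|$.

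We claim that $V\cap\ker G=E$. Every element of $V$ is a multiple of some $k-k'$ with $k,k'\in W$. If $Gk=Gk'$, choose $\varepsilon>0$ and $k''\in W$ with $Gk''=-\varepsilon Gk$. Then $(\varepsilon k+k'')/(1+\varepsilon)$ and $(\varepsilon k'+k'')/(1+\varepsilon)$ lie in $W_0$, so $k-k'\in E$.

Let $2e$ be a relative interior point of $W_0$. For small $v\in V$, choose $k\in W$ with $Gk=2Gv$ and $\|k\|\le2a\|Gv\|$. Then $2v-k$ is a small vector of $E$, so
\[
e+v=\tfrac12(2e+2v-k)+\tfrac12k\in W.
\]
Thus $e$ is interior to $W$ in $V$. Since $W$ is closed, it follows that $V$ is closed.

Now $G:V\to\Y$ is onto and has finite-dimensional kernel $E$. By the implicit function theorem, the zeros of $G_\lambda$ in $V$ near $0$ are the points $\xi+h(\xi,\lambda)$ with $\xi\in E$ small. Here $h$ is a $C^1$ map into a complement of $E$, and $h$ and $\partial_\xi h$ vanish at $(0,\lambda_0)$. If $0$ is interior to $W$ in $V$, then $(\xi,\lambda)$ is a product chart for $\Sigma$.

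Otherwise, let $q(z)$ be the Minkowski functional of $W-e$ evaluated at $z-e$. It is convex and Lipschitz on $V$, with $W=\{q\le1\}$, $q(0)=1$ and $q(e)=0$. For $z$ near $0$ and $0<\sigma\le1$,
\[
\frac{q(z+\sigma e)-q(z)}\sigma\le q(z+e)-q(z)\le-\frac12 .
\]
Since $\partial_\xi h$ is small, the function $1-q(\xi+h(\xi,\lambda))$ is strictly increasing in the direction $e$ near $(0,\lambda_0)$. Using this function in place of the $e$-coordinate of $\xi$ gives a product chart modelled on a half-space. Theorem~\ref{th:class}(a) completes the proof.
\end{proof}

In the second case we use general position with a margin that survives the error in \eqref{eq:push}.
\begin{proposition}\label{pr:cube}
In case {\bf ii}, each $S_\lambda$ is a $Q$-manifold.
\end{proposition}
\begin{proof}
Fix $n$ and $z\in S_\lambda$. We find $r>0$ such that the pairs of maps $u_1,u_2:I^n\to S_\lambda$ with
\begin{equation}\label{eq:disj}
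u_1(I^n)\cap u_2(I^n)\cap B[z,r]=\varnothing
\end{equation}
are uniformly dense among all pairs. Condition \eqref{eq:disj} is open, and finitely many such balls cover $S_\lambda$, so Theorem~\ref{th:tor}(a) will apply.

Let $m=2n+1$ and give $\R^m$ the maximum norm. Since $\dim\cL(z)=\infty$, there are an affine map $w:[-2,2]^m\to\cL(z)$ and a bounded linear $\phi:\X\to\R^m$ with $\phi(w(e))=\phi(w(0))+e$. Put $\eta:=1/(16\|\phi\|)$. Choose $r\le\eta/3$ so that $d_H(\cL(x),\cL(z))<\eta$ on $V:=S_\lambda\cap B(z,3r)$. Proposition~\ref{pr:mich} gives a map $(x,e)\mapsto w(x,e)\in\cL(x)$ on $V\times[-2,2]^m$ with $\|w(x,e)-w(e)\|\le\eta$. Let $\chi:S_\lambda\to I$ be a map with support in $V$ that equals $1$ on $S_\lambda\cap B[z,2r]$. Take $s$ from Corollary~\ref{c:push} with $\varepsilon=\eta$, and let $0<\sigma\le\min s$ satisfy $(1+\eta)\sigma\le r$.

Let $E_1\subset\R^m$ consist of the points with at least $n+1$ coordinates in $\sigma\mathbb Z$. Let $E_2$ consist of those with at least $n+1$ coordinates in $\sigma(\mathbb Z+\frac12)$. These are the $n$-skeleta of two cubical grids, and $\dist(E_1,E_2)\ge\sigma/2$.

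Given $u_1,u_2$, there are maps $v_i:I^n\to E_i$ within $2\sigma$ of $\phi u_i$. To obtain $v_i$, approximate $\phi u_i$ within $\sigma$ by a piecewise linear map. Then push it radially out of the grid cubes of dimensions $m,\dots,n+1$, from centers outside its image. Put $e_i:=(v_i-\phi u_i)/\sigma$ and
\[
\tilde u_i(a):=P\big(x,w(x,e_i(a)),\sigma\chi(x)\big),\qquad x=u_i(a),
\]
with $\tilde u_i(a):=x$ if $x\notin V$. These maps are within $(1+\eta)\sigma$ of $u_i$. If $\tilde u_i(a)\in B[z,r]$, then $\chi(x)=1$, and \eqref{eq:push} gives
\[
\big\|\phi\tilde u_i(a)-v_i(a)-\sigma\phi(w(0)-z)\big\|\le3\eta\sigma\|\phi\|=3\sigma/16 .
\]
A common value of $\tilde u_1$ and $\tilde u_2$ in $B[z,r]$ would thus force $\dist(E_1,E_2)\le3\sigma/8$. So $\tilde u_1,\tilde u_2$ satisfy \eqref{eq:disj}, and $\sigma$ can be arbitrarily small.
\end{proof}

For case {\bf iii}, fix $\lambda$ and let $\X_0$ be the closed span of $\bigcup_{x\in S_\lambda}\cL(x)$. It contains $S_\lambda$. If $\tau=\aleph_0$, then $\X_0$ is separable by the $d_H$-continuity of $\cL$. If $\tau>\aleph_0$, then $S_0$ is not separable, so $\X$ and $\X_0$ are reflexive. Call a cardinal $\kappa\le\tau$ \emph{admissible} if it equals $\aleph_0$ or has uncountable cofinality.

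\begin{lemma}\label{l:fun}
Let $\kappa$ be admissible and $z\in S_\lambda$. There are $\theta\in(0,1]$, points $w_\gamma\in\cL(z)$ and functionals $\phi_\gamma\in\X_0^*$ of norm at most $1$, for $\gamma<\kappa$, such that $\phi_\gamma(w_\gamma-z)\ge\theta$ and
\begin{equation}\label{eq:c0}
\{\gamma:|\phi_\gamma(x)|\ge\varepsilon\}\text{ is finite for all }x\in\X_0\text{ and }\varepsilon>0.
\end{equation}
\end{lemma}
\begin{proof}
For $\kappa=\aleph_0$ we use the standard Gelfand--Phillips argument. The set $\cL(z)-z$ is bounded but not totally bounded. So there are $\theta>0$ and vectors $v_k$ in it with $\dist(v_k,\spn\{v_i:i<k\})\ge2\theta$. Choose $\psi_k$ of norm one that vanishes on $v_i$ for $i<k$ and has $\psi_k(v_k)\ge2\theta$. Since $\X_0$ is separable or reflexive, a subsequence converges weak$^*$ to some $\psi$, which vanishes on every $v_i$. Along this subsequence take $\phi_k=(\psi_k-\psi)/2$ and $w_k=z+v_k$.

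If $\kappa>\aleph_0$, then $\X_0$ is reflexive, so there is an injective linear contraction $\X_0\to c_0(\Gamma)$ for some set $\Gamma$ \cite{AL}. At least $\kappa$ of its coordinates are nonconstant on $\cL(z)$. Otherwise the weakly compact set $\cL(z)$ would embed in a product of fewer than $\kappa$ lines. It would then have a weakly dense subset of cardinality less than $\kappa$, whose rational convex combinations would be norm dense. This is impossible, since $\kappa\le\tau$. As $\kappa$ has uncountable cofinality, $\kappa$ of these coordinates exceed a common $\theta>0$ in absolute value somewhere on $\cL(z)-z$. Change their signs as needed.
\end{proof}

The next lemma is the main step. We push every solution towards a far point of a polygonal ray in its own linearization, so that one of the functionals detects the push. Such rays were used for convex sets by Klee \cite{Kl}. Here the rays and functionals are only given locally, and we order the local pushes so that they cannot cancel.

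\begin{lemma}\label{l:lf}
Let $\kappa$ be admissible and let $\varepsilon:S_\lambda\to(0,1]$ be a map. There are maps $h_\alpha:S_\lambda\to S_\lambda$, for $\alpha<\kappa$, such that $\|h_\alpha(x)-x\|\le\varepsilon(x)$ and the family $\{h_\alpha(S_\lambda)\}_{\alpha<\kappa}$ is locally finite.
\end{lemma}
\begin{proof}
\emph{Step 1: local rays.} Fix $z\in S_\lambda$, take the data of Lemma~\ref{l:fun}, and put $\beta:=\theta^2/16$. Split the index set into $\kappa$ disjoint infinite sequences, one for each $\alpha$. Write the $\alpha$-th as $(\phi_{\alpha,k},w_{\alpha,k})_{k\ge1}$. By \eqref{eq:c0} we may pass to subsequences so that $|\phi_{\alpha,k+1}(w_{\alpha,k}-z)|\le2\beta$.

Let $w=(1-\sigma)w_{\alpha,k}+\sigma w_{\alpha,k+1}$ with $\sigma\in I$. If $\sigma\le\theta/4$, then $\phi_{\alpha,k}(w-z)\ge\theta-\sigma\ge2\beta$. Otherwise $\phi_{\alpha,k+1}(w-z)\ge\sigma\theta-2\beta\ge2\beta$.

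Let $V_z$ be an open neighborhood of $z$ in $S_\lambda$ on which $\|x-z\|$ and $d_H(\cL(x),\cL(z))$ are less than $\beta/2$. By Proposition~\ref{pr:mich}, each $w_{\alpha,k}$ is within $\beta/2$ of a continuous selection of $\cL$ on $V_z$. Interpolating these selections linearly in $k$ gives maps $(x,\xi)\mapsto w_\alpha(x,\xi)\in\cL(x)$ on $V_z\times[1,\infty)$ with
\begin{equation}\label{eq:ray}
\max_{k\in\{\lfloor\xi\rfloor,\lfloor\xi\rfloor+1\}}\phi_{\alpha,k}\big(w_\alpha(x,\xi)-x\big)\ge\beta .
\end{equation}

\emph{Step 2: the step length.} Take a locally finite partition of unity $\{\chi_j\}$ on $S_\lambda$, indexed by a well-ordered set, with $\operatorname{supp}\chi_j\subset V_{z_j}$. Write $\beta_j$, $\phi^j_{\alpha,k}$ and $w^j_\alpha$ for the data at $z_j$. Define
\[
c(x):=\max_j\Big(\beta_j\chi_j(x)-\sum_{i>j}\chi_i(x)\Big).
\]
Taking the largest $j$ with $\chi_j(x)>0$ shows that $c(x)>0$. Indices with $\chi_j(x)=0$ give nonpositive values. So $c$ is locally a maximum of finitely many maps, and is continuous.

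Let $r(x)$ be the supremum of the radii $r\le1$ such that $S_\lambda\cap B(x,r)$ meets only finitely many supports and $c$ has positive infimum on it. The function $r$ is positive and $1$-Lipschitz. Apply Corollary~\ref{c:push} with $\min\{c/4,\varepsilon/2,r/8\}$ to obtain $s$. Replacing $s(x)$ by $\inf_y(s(y)+\|x-y\|/4)$, we may assume that $s$ is $\frac14$-Lipschitz. None of these choices depends on $\alpha$.

\emph{Step 3: the maps.} Fix $\alpha$. By recursion on $j$ we define maps $\xi_j:V_{z_j}\to[1,\infty)$ and
\[
v_j(x):=\chi_j(x)\big(w^j_\alpha(x,\xi_j(x))-x\big),
\]
extended by zero to $S_\lambda$. Once $v_i$ is defined for $i<j$, the locally finite sum $y_j(x):=x+s(x)\sum_{i<j}v_i(x)$ is continuous. The functionals $\phi^j_{\alpha,k}$ are equicontinuous and tend to zero pointwise as $k\to\infty$. So, locally in $x$, the inequality
\begin{equation}\label{eq:far}
|\phi^j_{\alpha,k}(y_j(x))|\le s(x)c(x)/4
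\end{equation}
holds for all large $k$. Using a partition of unity, choose $\xi_j$ so that it holds for all $k\ge\xi_j(x)-1$.

The point $w(x):=x+\sum_jv_j(x)$ is a convex combination of points of $\cL(x)$. Put $h_\alpha(x):=P(x,w(x),s(x))$. Then $\|h_\alpha(x)-x\|\le2s(x)\le\varepsilon(x)$.

Given $x$, let $j$ attain the maximum defining $c(x)$, so that $\chi_j(x)>0$. Let $k$ attain the maximum in \eqref{eq:ray} for $z_j$ and $\xi=\xi_j(x)$. Since $\|v_i\|\le\chi_i$, inequalities \eqref{eq:far}, \eqref{eq:ray} and \eqref{eq:push} give, at the point $x$,
\begin{equation}\label{eq:read}
\phi^j_{\alpha,k}(h_\alpha(x))\ge-\frac{sc}4+s\Big(\beta_j\chi_j-\sum_{i>j}\chi_i\Big)-\frac{sc}4=\frac{sc}2 .
\end{equation}

\emph{Step 4: local finiteness.} Suppose that $h_{\alpha_m}(x_m)\to y$, with the $\alpha_m$ distinct. Then $\|x_m-y\|\le2s(x_m)+o(1)$. Since $s$ is $\frac14$-Lipschitz,
\[
\|x_m-y\|\le4s(y)+o(1)\le r(y)/2+o(1),\qquad s(x_m)\ge\tfrac23s(y)-o(1).
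\]
So $s(x_m)c(x_m)$ is bounded away from zero, and along a subsequence the index $j$ in \eqref{eq:read} is constant. The functionals in \eqref{eq:read} then have distinct indices in the family attached to $z_j$. Their values at $y$ are eventually bounded away from zero, contrary to \eqref{eq:c0}.
\end{proof}

\begin{proposition}\label{pr:hil}
In case {\bf iii}, each $S_\lambda$ is an $\ell_2(\tau)$-manifold.
\end{proposition}
\begin{proof}
The remaining reductions are standard; compare \cite{BZ}. For any open cover $\mathcal U$ there is a $1$-Lipschitz $\varepsilon:S_\lambda\to(0,1]$ such that each $S_\lambda\cap B[x,\varepsilon(x)]$ lies in a member of $\mathcal U$. So Lemma~\ref{l:lf} with $\kappa=\aleph_0$ gives the first condition of Theorem~\ref{th:tor}(b).

For such $\varepsilon$, the conclusion of the lemma holds for $\kappa=\tau$ even if $\tau$ is not admissible. Indeed, $\tau$ is then the supremum of a sequence of infinite successor cardinals $\kappa_m$. Apply the lemma with $\aleph_0$ and $\varepsilon/3$ to get maps $h_m$. Apply it with $\kappa_m$ and $\min\{\varepsilon/3,1/m\}$ to get maps $h_{m,\alpha}$. The compositions $h_{m,\alpha}h_m$ are within $\varepsilon$ of the identity. Their images form a locally finite family, because the $(1/m)$-neighborhoods of the sets $h_m(S_\lambda)$ do.

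Index such a family of $\tau$ maps as $g_{\alpha\beta}$, with $\alpha,\beta<\tau$. Let $u_\alpha:I^n\to S_\lambda$ be maps, for $\alpha<\tau$. The compact sets $g_{\alpha\beta}u_\alpha(I^n)$ form a locally finite family, so each meets only finitely many others. By recursion on $\alpha$, choose $\beta(\alpha)$ so that $g_{\alpha\beta(\alpha)}u_\alpha(I^n)$ misses the sets chosen earlier. This is possible since fewer than $\tau$ values of $\beta$ are excluded. A locally finite family of disjoint closed sets is discrete, so the second condition holds too.
\end{proof}

\subsection{Proofs of the main theorems}
\begin{proof}[Proof of Theorem~\ref{th:rob}]
Consider one component of $\Sigma$ and the cases of Proposition~\ref{pr:type}. Case {\bf i} is Proposition~\ref{pr:fin}. In case {\bf ii}, Proposition~\ref{pr:cube}, Corollary~\ref{c:eq} and Theorem~\ref{th:class}(b) show that the homeomorphism type of $S_\lambda$ is locally constant in $\lambda$, hence constant. In case {\bf iii}, the same follows from Proposition~\ref{pr:hil}, Corollary~\ref{c:eq} and Theorem~\ref{th:class}(c).
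\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:semi}]
Take $\tilde x=0$ and put
\[
K:=B[0,t],\quad A:=F'(0),\quad F_0(x):=F(0)+Ax,\quad F_1:=F,\quad g:=F_1-F_0.
\]
Write $T^{-1}$ for $T_0^{-1}$. The function $q(y):=\|T^{-1}y\|$ is sublinear and continuous, so it satisfies Jensen's inequality. Since $f$ is convex, the function
\[
m(r):=rf'(r)-f(r)+f(0)=\int_0^r(f'(r)-f'(\sigma))\,d\sigma
\]
is nonnegative and nondecreasing. We have $\Theta(t)=f(0)+m(t)+tf'(t)$, so $\Theta(t)<0$ gives $\omega:=1+f'(t)<1$. For $x\in K$ and $u\in\X$, \eqref{eq:maj} yields
\begin{equation}\label{eq:est}
q(g'(x)u)\le\omega\|u\|,\qquad q\big(g'(x)x-g(x)\big)=q\Big(\int_0^1[F'(x)-F'(\sigma x)]x\,d\sigma\Big)\le m(t).
\end{equation}
The first bound gives $q(\pm g(x))\le\omega t$. Since $\dist(-y,C)\le\|A\|q(y)$, condition \eqref{eq:bdd} holds.

To verify \eqref{eq:reg}, choose $\delta>0$ with $\|T^{-1}\|\delta<-\Theta(t)$. Let $x\in K$, $\lambda\in I$ and $\|y\|\le\delta$. Put $G:=\lambda g'(x)$ and $v:=y-F(0)+\lambda(g'(x)x-g(x))$. Then
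\[
F_\lambda(x)+F_\lambda'(x)(u-x)-y=(A+G)u-v,
\]
and \eqref{eq:est} gives $q(v)\le\|T^{-1}\|\delta+f(0)+m(t)<(1-\omega)t$. Choose $\omega'\in(\omega,1)$ and $u_0\in T^{-1}v$ with $\|u_0\|\le(1-\omega')t$. By \eqref{eq:est} we can choose successively $u_{k+1}\in T^{-1}(-Gu_k)$ with $\|u_{k+1}\|\le\omega'\|u_k\|$. The sum $u:=\sum_ku_k$ lies in $K$. Adding the inclusions $Au_0-v\in C$ and $Au_{k+1}+Gu_k\in C$ gives $(A+G)u-v\in C$. So the inclusion in \eqref{eq:reg} holds at every $x\in K$, and in particular $S_0\neq\varnothing$.

By Remark~\ref{re:cvx}, Theorem~\ref{th:rob} applies, and $S_1$ is homeomorphic to the convex set $S_0$. If $S_0$ is compact, it is homeomorphic to $I^d$ or, by Keller's theorem \cite{Ke}, to $Q$. Otherwise it is a contractible $\ell_2(\tau)$-manifold, and so is homeomorphic to $\ell_2(\tau)$ by Theorem~\ref{th:class}(c).

For the converse, give $\R^2$ the norm $|x_1|+|x_2|$, and take $\tilde x=0$, $\Omega=B(0,R)$ and $C=(-\infty,0]$. Put
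\[
e(\sigma):=f(|\sigma|)-f(0)+|\sigma|,\qquad \beta:=\frac{f(0)-e(t)}t,\qquad F(x):=f(0)-\beta x_1-x_2-e(x_1-x_2).
\]
Since $0<f(0)\le t_*\le t$ and $0\le e(t)\le t$, we have $|\beta|\le1$. So $\|F'(0)\|=1$ and $\|T_0^{-1}y\|\le|y|$. The convexity of $f'$ gives
\[
|e'(\sigma+\eta)-e'(\sigma)|\le f'(|\sigma|+|\eta|)-f'(|\sigma|),
\]
and the right side is nondecreasing in $|\sigma|$ and in $|\eta|$. As $|x_1-x_2|\le\|x\|$, condition \eqref{eq:maj} follows. Thus all the hypotheses hold.

We have $F(t,0)=0$ and $F'(t,0)=-(\beta+\omega,\,1-\omega)$, where $\omega=1+f'(t)\in(0,1)$. A direct computation gives $(\beta+\omega)-(1-\omega)=\Theta(t)/t>0$. The other points of $B[0,t]$ near $(t,0)$ have the form $(t-a_1,a_2)$ with $a_1>0$ and $|a_2|\le a_1$. At these points $F\ge a_1\Theta(t)/t-o(a_1)>0$. So $(t,0)$ is an isolated point of $S\cap B[0,t]$. This set also contains $(0,f(0))$, and is therefore disconnected.
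\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:loc}]
Put $F_0(x):=F(\bar x)+F'(\bar x)(x-\bar x)$, $F_1:=F$ and $K:=B[\bar x,r]$. By \eqref{eq:rcq}, the Robinson--Ursescu theorem and convexity, there is $\beta>0$ such that $D:=B[0,\beta r]\subseteq F_0(K)-C$ for all $r\le1$. Take $r$ so small that $K\subset\Omega$ and $\|F'(x)-F'(\bar x)\|\le\beta/12$ on $K$. Then \eqref{eq:bdd} holds, and $\|A_p-F_0\|\le\beta r/4$ on $K$ for every $p\in K\times I$. Hence
\[
D\subseteq A_p(K)-C+\tfrac14D .
\]
By iteration, each $y\in D$ can be written as $\sum_{k\ge0}4^{-k}(A_p(u_k)-c_k)$ with $u_k\in K$ and $c_k\in C$. The point $u:=\frac34\sum_k4^{-k}u_k$ lies in $K$, and $A_p(u)-\frac34y\in C$. So \eqref{eq:reg} holds with $\delta=3\beta r/4$, and Theorem~\ref{th:rob} gives a homeomorphism of $S_0$ onto $S_1$.

It remains to fix $\bar x$. As above, $S_0$ is homeomorphic to $I^d$, $Q$ or $\ell_2(\tau)$. The last two spaces are topologically homogeneous (see \cite{Ke} for $Q$). In the first case, Proposition~\ref{pr:fin} shows that $\bar x$ is an interior point of both $S_0$ and $S_1$ or a boundary point of both. The homeomorphisms of $I^d$ act transitively on its interior and on its boundary, which completes the proof.
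\end{proof}

\section{Special cases}\label{sec:spec}
In this section $\X$ is reflexive or separable, $F$ satisfies Robinson's condition at $\tilde x$, and $\|T_{\tilde x}^{-1}(-F(\tilde x))\|\le b$ with $b>0$.

\subsection{The solution set under an affine invariant Lipschitz-like condition}
\begin{corollary}
Suppose that $L>0$ and $\|T_{\tilde x}^{-1}[F'(y)-F'(x)]\|\le L\|y-x\|$ on $B(\tilde x,R)\subseteq\Omega$. If $6bL<1$, $t<R$ and
\[
\frac{1-\sqrt{1-6bL}}{3L}<t<\frac{1+\sqrt{1-6bL}}{3L},
\]
then $S\cap B[\tilde x,t]$ is homeomorphic to $\cL_{\tilde x}\cap B[\tilde x,t]$. If $1/6<bL<1/2$, then for every $t\in[(1-\sqrt{1-2bL})/L,\,1/L)$ there is a problem with these constants for which $S\cap B[\tilde x,t]$ is disconnected.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:semi} with $f(t)=Lt^2/2-t+b$, for which $\Theta(t)=3Lt^2/2-t+b$. In the first part {\bf h3} holds because $f\le\Theta$.
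\end{proof}
So when $1/6<bL<1/2$, Newton's method converges quadratically by \cite{F}, but the linearization no longer determines the topology of the solution set in these balls.

\subsection{The solution set under an affine invariant Smale condition}
\begin{corollary}
Let $F$ be analytic, suppose that $\gamma:=\sup_{k>1}\|T_{\tilde x}^{-1}F^{(k)}(\tilde x)/k!\|^{1/(k-1)}$ is positive and finite, and let $B(\tilde x,1/\gamma)\subseteq\Omega$. If $b\gamma<13/196$ and $t=1/(8\gamma)$, then $S\cap B[\tilde x,t]$ is homeomorphic to $\cL_{\tilde x}\cap B[\tilde x,t]$.
\end{corollary}
\begin{proof}
By \cite{F}, $f(t)=t/(1-\gamma t)-2t+b$ is a majorant function. With $u=\gamma t$,
\[
\gamma\Theta(t)=b\gamma-2u+\frac{u(1+u)}{(1-u)^2},
\]
which equals $b\gamma-13/196$ at $u=1/8$.
\end{proof}

\section{Final remarks}\label{sec:fin}
The homeomorphism of Theorem~\ref{th:loc} cannot in general be a diffeomorphism. The system $x_3\ge0$, $x_3\ge x_1x_2$ satisfies Robinson's condition at the origin of $\R^3$. Its linearization is a half-space, but its solution set has edges arbitrarily near the origin.

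In infinite dimensions it need not even be bi-Lipschitz. Since $\ell_{3/2}$ embeds in $L_{4/3}$, there is a bounded linear surjection $J:L_4\to\ell_3$. On $\X=L_4\times\ell_3\times\R$ take $F(u,v,\sigma)=Ju-\sigma v$ and $C=\{0\}$. Then $F'(0)$ is onto and $\cL_0=\ker J\times\ell_3\times\R$. Near $(0,0,\sigma)$ with $\sigma\ne0$, the set $S$ is a smooth graph over $L_4\times\R$. A bi-Lipschitz homeomorphism would therefore embed a ball of $\ell_3$ into $L_4\times\R$. At a point of G\^ateaux differentiability (see \cite{BL}), its derivative would be a linear embedding. No such embedding exists \cite{KP}.

Two cases remain open. We have not treated nonseparable solution sets in nonreflexive spaces, and this restriction enters only through Lemma~\ref{l:fun}. We also do not know whether Theorem~\ref{th:rob} holds for components that are locally compact but not compact.

\end{document}
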